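# Uniqueness in the Inverse Portfolio Problem for an Investor and for a Population of Investors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse portfolio problem asks for a deviation measure under which an observed portfolio is optimal. This work studies whether a finite mixed CVaR-deviation is determined, up to a factor, by the portfolios chosen at a dense set of risk premia when the distribution of the centered returns is fixed and known. Consider arbitrarily many assets with independent identically distributed shocks that have all moments. If a shock is the sum of a bounded term and an independent normal term, the answer is complete: asymmetric shocks reveal the deviation measure, symmetric non-normal shocks reveal exactly its symmetrization, and normal shocks reveal nothing. Under a nondegeneracy condition on the cumulants, the market portfolio alone determines the entire distribution of deviation measures among investors, provided that the normalized measures are bounded by a common multiple of standard deviation. The condition holds for generic bounded shocks and for lognormal shocks with all but countably many volatilities. A market with only two risky assets that has the same property is also constructed.

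**Key Words:** inverse portfolio problem, deviation measure, identification, market portfolio, Cornish–Fisher expansion.

## 1 Introduction

Risk preferences cannot be observed, whereas portfolios can. In the model of Markowitz [18], the composition of a risky portfolio says nothing about its owner, since all investors hold the same fund. Rockafellar et al. [19] replaced standard deviation by a general deviation measure $\mathcal D$, so that an investor with a feasible set $\mathcal V$ of returns and a target $\pi$ solves

$$\min_{X\in\mathcal V}\mathcal D(X)\quad\text{subject to}\quad EX\ge\pi. \tag{1}$$

Different investors may then hold different funds, and a market equilibrium still exists [20].

Grechuk and Zabarankin [9] posed the inverse problem of finding $\mathcal D$ from a solution of (1). They proved that if a Schur convex solution exists, it can be taken to be a mixture of conditional value-at-risk (CVaR) deviations. Two difficulties remain. First, the measure found need not be the one that the investor uses, and the uniqueness result [9, Proposition 5] relies on a feasible set built from the unknown measure itself. Second, the portfolio most easily observed is a market index. A single deviation measure was calibrated to an index in [13], but an index is a sum of portfolios of different investors and need not be optimal for any of them.

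Later work treats the inverse problem for coherent and convex risk measures [10, 15] and the non-uniqueness of implied mean returns [8]. Liu et al. [16] identify a distortion function within a finite list of candidates by designing binary questions. For expected utility, recovery from asset demand is classical [11, 4]. Distributions of preferences have been recovered from aggregate data for bettors with one-dimensional heterogeneity [1], and for linear and Leontief preferences over two goods [21]. In the present problem, each investor is described by an unknown function, a population is a measure on an infinite-dimensional set, and the observer cannot design the lotteries.

This work addresses both difficulties for finite mixed CVaR-deviations. The centered returns (shocks) have a fixed known distribution, and portfolios are observed exactly at a dense set of positive risk premia. In the first two results, there are arbitrarily many assets, and their shocks are independent and identically distributed (i.i.d.) with all moments finite.

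- Theorem 1 describes exactly what the portfolios of one investor reveal when a shock is a bounded term plus an independent normal term. It also gives uniqueness for every shock with nonzero skewness.
- Theorem 2 shows that the market portfolio determines the whole distribution of deviation measures, for uniformly bounded populations, unless the cumulants of the shock satisfy one of countably many polynomial equations. It covers lognormal returns with any rational volatility.
- Theorem 3 gives markets with two risky assets in which an investor, or a uniformly bounded population, is determined.

The proofs use the Cornish–Fisher expansion [3] around a well-diversified portfolio. As in independent component analysis [2], independence becomes informative when normality fails. The main steps are to show that vanishing cumulants of a bounded shock cause no loss of information beyond symmetry, and that the nonlinearity of (1) makes all joint moments of the preference parameters visible in the market portfolio.

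The rest of the work has seven sections. Section 2 describes the deviation measures, and Section 3 states the inverse problems. Section 4 develops the expansion. Sections 5 and 6 solve the problems for an investor and for a population. Section 7 treats two risky assets and finitely many observations. Section 8 concludes.

## 2 Deviation Measures

The probability space is atomless. For a random variable (r.v.) $X\in\mathcal L^2(\Omega)$, let $q_X$ be its quantile function and $\sigma(X)$ its standard deviation. Let $Z$ be a standard normal r.v., independent of the other r.v.'s considered, with law $\gamma$, distribution function $\Phi$ and density $\varphi$. The monic Hermite polynomials are denoted by $He_k$.

A deviation measure is a lower semicontinuous sublinear functional that vanishes on constants and is positive otherwise [19]. A mixed CVaR-deviation is an average over $\alpha$ of the functionals $EX-\alpha^{-1}\int_0^\alpha q_X(\beta)\,d\beta$.

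**Definition 1** *A* spectrum *is a nondecreasing $f\in\mathcal L^2(\gamma)$ with $Ef(Z)=0$ and $E[Zf(Z)]=1$. It defines the deviation measure*

$$\mathcal D_f(X)=E\big[f(Z)\,q_X(\Phi(Z))\big]. \tag{2}$$

*The set of spectra with $\|f\|_2\le C$ is denoted by $\mathcal F_C$.*

Every mixed CVaR-deviation that is finite on $\mathcal L^2(\Omega)$ is a positive multiple of some $\mathcal D_f$. Indeed, it equals $\int_0^1 g\,dq_X$ with $g$ concave [7, 9], and one takes $f$ proportional to $-g'\circ\Phi$. Finiteness implies continuity and hence $f\in\mathcal L^2(\gamma)$. A positive factor does not affect (1), and Definition 1 fixes it by $\mathcal D_f(Z)=1$.

The following standard properties will be used.

(P1) $|\mathcal D_f(X)-\mathcal D_f(Y)|\le\|f\|_2\|q_X-q_Y\|_2\le\|f\|_2\|X-Y\|_2$. Quantile functions converge in $\mathcal L^2(0,1)$ whenever the laws and second moments converge.

(P2) $\mathcal D_f(X)\le\mathcal D_f(X+Y)$ if $Y$ is centered and independent of $X$. This follows from Schur convexity [9, Section 2.2].

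(P3) With the weak topology, $\mathcal F_C$ is compact and metrizable, and $\mathcal D_f(X)$ is jointly continuous on $\mathcal F_C\times\mathcal L^2(\Omega)$.

A spectrum is determined by its coefficients

$$b_k=b_k(f)=E[f(Z)He_{k+1}(Z)],\qquad k\ge0, \tag{3}$$

where $b_0=1$. The *symmetrization* $\frac12(\mathcal D_f(X)+\mathcal D_f(-X))$ corresponds to the odd part of $f$, that is, to the $b_k$ with $k$ even.

## 3 Mean-Deviation Framework

### 3.1 Portfolio Problem Formulation

There are a risk-free asset with rate $r_0$ and $n$ risky assets with rates $r_0+m_i+\xi_i$. The shocks $\xi_i\in\mathcal L^2(\Omega)$ are centered, linearly independent and fixed, while the risk premia $m\in(0,\infty)^n$ vary. Short sales are allowed. For $\pi>r_0$, the optimal risky holdings in (1) are $(\pi-r_0)w_f(m)$, where $w_f(m)$ is any minimizer of $\mathcal D_f(w\cdot\xi)$ subject to $m\cdot w=1$. The minimum equals $1/h_f(m)$, where

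$$h_f(m)=\max_{w\ne0}\frac{m\cdot w}{\mathcal D_f(w\cdot\xi)}. \tag{4}$$

A *population* is a finite nonzero Borel measure $\nu$ on $\mathcal F_C$ for some $C$. Each investor enters $\nu$ with weight equal to capital times $\pi-r_0$, and these weights do not depend on $m$. A *market portfolio* is

$$x(m)=\int w_f(m)\,d\nu(f) \tag{5}$$

for a measurable choice of minimizers. One investor corresponds to a unit mass at $f$.

A *large market* is an i.i.d. sequence $\xi_1,\xi_2,\dots$ with mean $0$, variance $1$ and all moments finite. The cumulants of $\xi_1$ are denoted by $\kappa_j$.

### 3.2 Inverse Portfolio Problems

**Definition 2** *Two investors, or two populations, are* indistinguishable *if they have a common portfolio (5) for every $m$ in a dense subset of $(0,\infty)^n$. In a large market, this is required for the first $n$ assets, for every $n\ge2$.*

**Problem I** *Determine which investors are indistinguishable.*

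**Problem II** *Determine whether indistinguishable populations must coincide.*

Aggregate demand under homothetic preferences has a logarithmic potential [5, 21]. The next proposition adapts this idea to (1).

**Proposition 1** *Indistinguishable populations $\nu$ and $\nu'$ have equal mass, and $\int\ln h_f(m)\,d(\nu-\nu')$ is constant on $(0,\infty)^n$.*

**Proof** The mass is $m\cdot x(m)$. By (P3), $\mathcal D_f(w\cdot\xi)/|w|$ is bounded above and away from zero, uniformly on $\mathcal F_C$. Thus $\ln h_f$ is locally Lipschitz and $w_f$ is locally bounded, uniformly in $f$.

Let $V_\nu=\int\ln h_f\,d\nu$. By (4), $h_f(m')\ge h_f(m)\big(1+(m'-m)\cdot w_f(m)\big)$. Consequently, for nearby $m$ and $m'$,

$$V_\nu(m')-V_\nu(m)\ge(m'-m)\cdot x(m)-K|m'-m|^2, \tag{6}$$

with $K$ locally uniform. Suppose that $V_\nu$ and $V_{\nu'}$ are differentiable at $m$. Approach $m$ through the dense set so that the common portfolios converge to some $x$. Then (6) holds at $m$ with this $x$ for both populations, so both gradients equal $x$. The locally Lipschitz function $V_\nu-V_{\nu'}$ therefore has zero gradient almost everywhere. □

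## 4 Expansion Around a Normal Portfolio

For formal variables $t=(t_2,t_3,\dots)$, define

$$F(x;t)=\exp\Big(\sum_{j\ge2}\frac{t_j}{j!}(-\partial_x)^j\Big)\Phi(x),\qquad F(q(z;t);t)=\Phi(z),\qquad \Lambda_f(t)=E[f(Z)q(Z;t)]. \tag{7}$$

Every coefficient of $F-\Phi$ is a polynomial times $\varphi$. Hence the second equation has a unique formal solution $q=z+\cdots$, and its coefficients are polynomials in $z$. This is the Cornish–Fisher series. The series $\Lambda_f$ is linear in $f$ and is defined for every centered $f\in\mathcal L^2(\gamma)$.

**Proposition 2** *Let $Y_1,\dots,Y_k$ be independent and centered, with all moments finite and with cumulants $\kappa_{ij}$. Put $t_j(w)=\sum_i\kappa_{ij}w_i^j$. For every $d$, the truncation of $\Lambda_f(t(w))$ at degree $d$ in $w$ differs from $\mathcal D_f(Z+w\cdot Y)$ by $O(|w|^{d+1})$ as $w\to0$, uniformly on $\mathcal F_C$.*

**Proof** Let $\delta=|w|$. It suffices to obtain the error $O(\delta^{d+1/2})$ for every $d\ge1$. Let $Q(z)$ be the truncation of $q(z;t(w))$ at degree $d$, and put $a=4(d+1)$ and $z_0=(2a\ln(1/\delta))^{1/2}$.

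The distribution function of $Z+w\cdot Y$ is $F_w(x)=E\Phi(x-w\cdot Y)$. By Taylor's formula, it differs from the truncation of $F(x;t(w))$ at degree $a+d$ by $O(\delta^{a+d+1})$, uniformly in $x$.

Let $|z|\le z_0$. Then $\varphi(z)\ge\delta^a/\sqrt{2\pi}$ and $Q(z)-z=O(\delta z_0^K)$ for some $K$. Also, $\Phi^{(l)}(x)=O(z_0^l\varphi(z))$ for $l\ge1$ and $|x-z|\le1/z_0$. Expand about $z$ and use (7) to cancel the terms of degree at most $d$. With a larger $K$, this gives

$$F_w\big(Q(z)\pm\delta^{d+1/2}\big)-\Phi(z)=\varphi(z)\big(\pm\delta^{d+1/2}+O(\delta^{d+1}z_0^K)\big).$$

So $|F_w^{-1}(\Phi(z))-Q(z)|\le\delta^{d+1/2}$ for small $\delta$.

Both $F_w^{-1}\circ\Phi$ and $Q$ are bounded in $\mathcal L^4(\gamma)$, and $\gamma(|z|>z_0)=O(\delta^a)$. On this remaining set their $\mathcal L^2$ distance is therefore $O(\delta^{d+1})$. The Cauchy–Schwarz inequality in (2) completes the proof. □

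For integers $a,c\ge1$, let

$$R(a,c)=\sum_{r=1}^{\min(a,c)}r!\binom ar\binom cr\,b_{a+c-2r}. \tag{8}$$

Write $\Lambda=\Lambda_f$, $\Lambda_j=\partial\Lambda/\partial t_j$ and $\Lambda_{ij}=\partial\Lambda_j/\partial t_i$. The degree bound and the low-order terms below are classical [3, 12]. They are proved here in the form needed.

**Proposition 3**

*(i) The coefficient of $t_{j_1}\cdots t_{j_k}$ in $q$ has degree at most $1+\sum_l(j_l-2)$. For $j\ge3$, the coefficient of $t_j^k$ has degree exactly $1+k(j-2)$.*

*(ii) With $v=(1+t_2)^{1/2}$, one has $\Lambda(t)=v\Lambda(0,t_3/v^3,t_4/v^4,\dots)$. In particular, $\Lambda=2\Lambda_2+\sum_{j\ge2}jt_j\Lambda_j$.*

*(iii) $j!\,\Lambda_j(0)=b_{j-2}$ and $i!\,j!\,\Lambda_{ij}(0)=-R(i-1,j-1)$.*

**Proof** (i) Give $x$ and $z$ weight $1$, and give $t_j$ weight $2-j$. The series $\psi=\ln(\sqrt{2\pi}\,\partial_xF)=-x^2/2+\psi_1$ satisfies

$$j!\,\partial_{t_j}\psi=e^{-\psi}(-\partial_x)^je^{\psi}.$$

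The right-hand side is $(-\psi')^j$ plus multiples of products of fewer than $j$ derivatives of $\psi$ of total order $j$. By induction on the order in $t$, all terms of $\psi$ have weight at most $2$.

Differentiating (7) in $z$ gives $\psi(q)+\ln q'=-z^2/2$. For $q=z+u$, this reads

$$zu-u'=\psi_1(z+u)-u^2/2+\ln(1+u')-u'.$$

Since $z-\partial_z$ raises degrees by one, another induction shows that all terms of $u$ have weight at most $1$. This is the degree bound.

Now keep only one variable $t_j$, $j\ge3$. The parts of highest weight satisfy $j!\,\partial_{t_j}\psi^*=(-\partial_x\psi^*)^j$ and $\psi^*(q^*)=-z^2/2$. Thus $-\psi^*$ is the formal Legendre transform of $\theta^2/2+t_j\theta^j/j!$, and

$$z=\theta(1+a\theta^{j-2})^{1/2},\qquad \partial_zq^*=z/\theta,\qquad a=2(j-1)t_j/j!.$$

By Lagrange inversion, for $N=k(j-2)$ and $k\ge1$, the coefficient of $z^N$ in $z/\theta$ is $\frac{a^k}{2k}\binom{-(N+1)/2}{k-1}\ne0$.

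(ii) This follows from $F(x;t)=F(x/v;0,t_3/v^3,\dots)$.

(iii) Differentiating (7) once and twice at $t=0$ gives

$$j!\,\partial_{t_j}q=He_{j-1},\qquad i!\,j!\,\partial_{t_i}\partial_{t_j}q=(z-\partial_z)(He_{i+j-2}-He_{i-1}He_{j-1}).$$

It remains to use $(z-\partial_z)He_k=He_{k+1}$ and $He_aHe_c=\sum_{r\ge0}r!\binom ar\binom crHe_{a+c-2r}$. □

## 5 Inverse Problem for One Investor

### 5.1 Cumulants of a Bounded Shock

The first-order terms of $\Lambda$ reveal $b_{j-2}$ only if $\kappa_j\ne0$. It is classical that a non-normal law cannot have too many vanishing cumulants [17, 6], but finer information is needed here.

**Proposition 4** *Let $Y$ be bounded, centered and nonconstant, and let $\mathcal A=\{j-1: j\ge2,\ \kappa_j(Y)\ne0\}$.*

*(i) The odd elements of $\mathcal A$ have bounded gaps and contain arbitrarily long runs $u,u+2,\dots,v$.*

*(ii) If $Y$ is not symmetric, the even elements of $\mathcal A$ form an infinite set with bounded gaps and greatest common divisor $2$.*

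**Proof** The function $M(\theta)=Ee^{\theta Y}$ is entire of exponential type. Let $\rho$ run over its zeros, with multiplicity. Hadamard's factorization [14] gives $M(\theta)=\prod(1-\theta/\rho)e^{\theta/\rho}$, so $\kappa_j(Y)=-(j-1)!\,s_j$ with $s_j=\sum\rho^{-j}$.

*Step 1: arithmetic progressions.* Fix $r\ge2$ and an even $d\ge2$. Group the zeros into classes $O$ with a common value $\theta_O=\rho^{-d}$. Then

$$s_{r+dl}=\sum_O\alpha_O\theta_O^l,\qquad \alpha_O=\sum_{\rho\in O}\rho^{-r},\qquad \sum_O|\alpha_O|<\infty.$$

Call the progression $r+dl$ *nondegenerate* if some $\alpha_O\ne0$. In that case, keeping the nonzero terms with the largest $|\theta_O|$ gives

$$s_{r+dl}=\vartheta^l(P(l)+o(1)),\qquad P(l)=\sum_{i=1}^p\alpha_i\omega_i^l,$$

where $\vartheta>0$, $\alpha_i\ne0$, and the $\omega_i$ are distinct and of modulus one. By invertibility of the Vandermonde matrix, the largest modulus among any $p$ consecutive values of $P$ is bounded away from zero. So the nonzero terms of the progression have bounded gaps.

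Moreover, there is a subprogression on which $s_j$ vanishes only on a set of density zero. To see this, consider the closure of the sequence $(\omega_1^l,\dots,\omega_p^l)$. It is a finite union of cosets of a torus, and by Weyl's theorem each coset is filled uniformly along one residue class of $l$. On some coset the analytic function $\sum\alpha_ix_i$ is not identically zero, so its zero set has measure zero. In that residue class, the upper density of $\{l:|P(l)|\le\delta\}$ tends to zero with $\delta$, which proves the claim.

*Step 2: every progression of even numbers is nondegenerate.* Suppose that $r$ is even and all $\alpha_O$ vanish. Call $\rho$ central if its angle with the imaginary axis is less than $\pi/d$. The central zeros of a class agree up to sign and contribute equal terms to $\alpha_O$. All its terms have equal modulus, so at least half of the zeros in each class are not central. Hence

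$$\sum|\rho|^{-1}\le\frac{2}{\sin(\pi/d)}\sum\frac{|\operatorname{Re}\rho|}{|\rho|^2}<\infty.$$

The last sum converges by the Blaschke condition, because $M(\theta)e^{\mp K\theta}$ is bounded for $\pm\operatorname{Re}\theta>0$ when $|Y|\le K$. It follows that $M(\theta)M(-\theta)=\prod(1-\theta^2/\rho^2)$ has exponential type zero. However, it is the moment generating function of a nonconstant symmetric r.v., so it grows exponentially on the real axis. This is a contradiction.

Steps 1 and 2 give the bounded gaps in (i). For any $L$, pass to subprogressions repeatedly until each of $s_j,s_{j+2},\dots,s_{j+2L}$ vanishes only on a set of $j$ of density zero. Some $j$ avoids all these sets, and (i) follows.

*Step 3: odd cumulants.* For $d=2$ and $r=3$, all $\alpha_O$ vanish only if the zeros are symmetric about $0$, in which case $Y$ is symmetric. This gives the bounded gaps in (ii).

Let $d$ be the greatest common divisor in (ii), and suppose that $d>2$. Then $s_j=0$ for all $j\equiv-1\pmod d$. By Step 1, $\sum_{\rho\in O}\rho=0$ for every class. Conjugation gives $\sum_{\rho\in O}\rho^{-1}=0$, because $|\rho|$ is constant on $O$. Thus $s_j=0$ also for $j\equiv1\pmod d$, and $\mathcal A$ has no even elements, a contradiction. □

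The second-order terms of $\Lambda$ now supply the missing coefficients.

**Proposition 5** *Let $\mathcal A$ be as in Proposition 4, and let a real sequence $(b_k)_{k\ge0}$ satisfy $R(a,c)=0$ for all $a,c\in\mathcal A$. Then $b_k=0$ for all even $k$. If $Y$ is not symmetric, then $b_k=0$ for all $k$.*

**Proof** The sum $R(a,c)$ involves the indices $|a-c|,|a-c|+2,\dots,a+c-2$, with positive coefficients. Since $1\in\mathcal A$ and $R(1,c)=c\,b_{c-1}$, we have $b_{c-1}=0$ for $c\in\mathcal A$.

Let $G$ bound the gaps in Proposition 4. For a run $I=\{u,u+2,\dots,v\}$ of odd elements with $v-u\ge2G$, put

$$I_a=\{k\ge0:\ k\equiv a+1\ (\mathrm{mod}\ 2),\ u-a\le k\le v+a-2\}.$$

Suppose that $b=0$ on $I_a$ for some $a\in\mathcal A$, and let $a'=a+g$ be the next element of $\mathcal A$ of the same parity. For $c=v-g+2,\dots,v$ in turn, the equation $R(a',c)=0$ forces its highest term to vanish. For $c=u+g-2,\dots,u$ in turn, as long as $c\ge a'$, it forces its lowest term to vanish. Thus $b=0$ on $I_{a'}$. By iteration, $b_k=0$ for all $k\equiv a+1\pmod 2$. Taking $a=1$ proves the first assertion.

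For the second, choose even $a_1<\dots<a_p$ in $\mathcal A$ with greatest common divisor $2$. It suffices to find a run for which $b=0$ on $I_{a_p}$. Fix a large length $v-u$, let $u\to\infty$, and put $\beta_k=u^{-k/2}b_k$. After division by $u^{(a_i+c)/2}$, the coefficients of the equations $R(a_i,c)=0$ converge to those of the finite system

$$\sum_{r=1}^{a_i}\binom{a_i}{r}\beta_{a_i+c-2r}=0,\qquad i\le p,\quad c\in I.$$

Append the valid equation $\beta_{k_0}=0$, where $k_0+1$ is an even element of $\mathcal A$ within $G$ of the midpoint of $I$. Along a subsequence, $k_0-u$ is fixed.

The polynomials $((1+S)^{a_i}-1)/S$ have greatest common divisor $S+2$. Interpret $S$ as the shift $\beta_k\mapsto\beta_{k-2}$. By Bézout's identity, a solution of the limiting system satisfies $\beta_{k-2}+2\beta_k=0$ for odd $k\in[u+K,v-K]$, where $K$ does not depend on the run. If the run is long enough, $\beta_{k_0}=0$ makes $\beta$ vanish on this range, and the recurrence with $i=p$ extends the zeros to all of $I_{a_p}$. The limiting system thus has full column rank. So does the actual system for large $u$. □

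### 5.2 Solution of Problem I

**Theorem 1** *Consider a large market in which one of the following holds:*

*(a) $\xi_1$ is the sum of a bounded r.v. and an independent normal r.v., either of which may be zero;*

*(b) $\kappa_3\ne0$;*

*(c) $\xi_1$ is symmetric and $\kappa_4\ne0$.*

*If $\xi_1$ is not symmetric, investors with spectra $f$ and $f'$ are indistinguishable if and only if $f=f'$. If $\xi_1$ is symmetric and not normal, they are indistinguishable if and only if $\mathcal D_f$ and $\mathcal D_{f'}$ have the same symmetrization. If $\xi_1$ is normal, all investors are indistinguishable.*

**Proof** On symmetric r.v.'s, $\mathcal D_f$ equals its symmetrization, and on normal r.v.'s it equals $\sigma$. This proves sufficiency in all three cases.

Conversely, let the investors be indistinguishable. For $w\in(0,\infty)^n$,

$$\mathcal D_f(w\cdot\xi)=\max_{m\ge0,\ m\ne0}\frac{m\cdot w}{h_f(m)}.$$

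Indeed, "$\ge$" follows from (4). Equality is attained at any subgradient $m$ of the left-hand side, and $m\ge0$ by (P2). By Proposition 1 and continuity, $\mathcal D_f$ and $\mathcal D_{f'}$ are therefore proportional on portfolios with $w\ge0$. Evaluation at $\xi_1$ shows that the factor does not depend on $n$.

Apply this to $Z_L+\sum_{i\le k}w_i\xi_i$, where $Z_L=L^{-1/2}(\xi_{k+1}+\dots+\xi_{k+L})$, and let $L\to\infty$. By (P1) and the central limit theorem, the proportionality persists for $Z+\sum_{i\le k}w_i\xi_i$. Taking $w=0$ shows that the factor is $1$.

By Proposition 2, $\Lambda_{f-f'}(t(w))$ is the zero series for every $k$, where $t_j(w)=\kappa_j\sum_iw_i^j$. Products of power sums of total degree at most $k$ are linearly independent in $k$ variables. Hence $\Lambda_{f-f'}$ vanishes as a series in the variables $t_j$ with $\kappa_j\ne0$.

In case (a), with a nonconstant bounded term $Y$, the r.v.'s $\xi_1$ and $Y$ have nonzero cumulants of the same orders. Propositions 3(iii) and 5, applied to $b_k(f-f')$, give the result.

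In case (b), Proposition 3(i) makes the centered function $f-f'$ orthogonal to a polynomial of every positive degree, so $f=f'$. In case (c), the coefficient of $t_4^k$ in $q$ is an odd polynomial of degree $2k+1$. Thus $f$ and $f'$ have the same odd part. □

**Remark 1** Uniqueness fails in the class of all finite law-invariant deviation measures. Standardized portfolios in a large market have bounded fourth moments, so their quantile functions form a relatively compact set in $\mathcal L^2(0,1)$. Hence $\mathcal D_f\ge c\sigma$ on all portfolios for some $c>0$, and $\max\{\mathcal D_f,c\sigma\}$ produces the same choices as $\mathcal D_f$. The two measures are not proportional, since $\mathcal D_f/\sigma\to0$ along indicators of events whose probabilities tend to zero.

## 6 Inverse Problem for the Market Portfolio

### 6.1 Expansion of the Optimal Value

In a large market, fix $k$ and define, for $\varepsilon\in\mathbb R^k$,

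$$H_f(\varepsilon)=\ln\max_{(w_0,w)\ne0}\frac{w_0+\varepsilon\cdot w}{\mathcal D_f(w_0Z+w_1\xi_1+\dots+w_k\xi_k)}. \tag{9}$$

**Proposition 6** *If $\nu$ and $\nu'$ are indistinguishable, then $\int H_f\,d(\nu-\nu')$ is constant on $(0,\infty)^k$. As $\varepsilon\to0$, $H_f$ has an asymptotic power series, uniformly on $\mathcal F_C$. This series is the formal critical value, with respect to $w$, of*

$$\ln(1+\varepsilon\cdot w)-\ln\Lambda_f(t(w)). \tag{10}$$

**Proof** Take $k+L$ assets with premia $m=(\varepsilon,L^{-1/2},\dots,L^{-1/2})$. By convexity and symmetry, the last $L$ holdings can be taken equal. So $\ln h_f(m)$ is given by (9) with $Z_L$ in place of $Z$. By (P1), the denominators converge uniformly over $f\in\mathcal F_C$ and unit vectors $(w_0,w)$. By (P3), their limit is bounded away from zero. Proposition 1 now gives the first assertion.

The convex function $G(w)=\mathcal D_f(Z+w\cdot\xi)$ equals $1+|w|^2/2+O(|w|^3)$. Hence $G(w)\ge1+c\min(|w|^2,|w|)$, with $c>0$ uniform in $f$. The maximum in (9) is at least $1$, whereas the ratio is at most $O(|\varepsilon|)$ when $w_0\le0$. For small $\varepsilon$, we may thus take $w_0=1$, and every maximizer has $|w|\le|\varepsilon|/c$.

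Replace $G$, on a small fixed ball, by its expansion through degree $d\ge2$. The maximizer is again $O(|\varepsilon|)$, so the value changes by $O(|\varepsilon|^{d+1})$. The new objective is analytic, with Hessian minus the identity at the origin and with coefficients in a compact set. The implicit function theorem gives a uniform expansion of its maximum, which agrees with the critical value of (10) through degree $d$. □

For a partition $\lambda=(\lambda_1,\dots,\lambda_k)$ of $N\ge1$, write

$$b_\lambda=\prod_ib_{\lambda_i},\qquad\kappa_\lambda=\prod_i\kappa_{\lambda_i+2}.$$

Assign weight $a$ to $b_a$, so that $b_\lambda$ has weight $N$. Let $H_\lambda$ be the coefficient of $\prod_i\varepsilon_i^{\lambda_i+2}$ in the series of Proposition 6.

**Proposition 7** *There are polynomials $\Gamma_{\lambda\mu}$ in $\kappa_3,\dots,\kappa_{N+2}$, with rational coefficients and indexed by partitions of $N$, such that*

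$$H_\lambda=\sum_\mu\Gamma_{\lambda\mu}b_\mu+(\text{a polynomial in }b_1,b_2,\dots\text{ of weight less than }N). \tag{11}$$

*Their determinant has the form*

$$\Delta_N=\det(\Gamma_{\lambda\mu})=c_N\prod_\lambda\kappa_\lambda+\cdots,\qquad c_N\ne0. \tag{12}$$

*Every omitted monomial arises from the displayed one by one or more replacements $\kappa_{a+c+2}\mapsto\kappa_{a+2}\kappa_{c+2}$ with $a,c\ge1$. In particular, $\Delta_N$ is a nonzero polynomial.*

**Proof** Temporarily give asset $i$ its own cumulants $\kappa_{ij}$, $j\ge3$, treated as variables, with $\kappa_{i2}=1$. Let $H$ be the critical value of (10), and put $s=\varepsilon\cdot w$.

*Step 1: the critical point.* The critical point equations are

$$\frac{\varepsilon_i}{1+s}=\sum_{j\ge2}j\kappa_{ij}w_i^{j-1}\frac{\Lambda_j}{\Lambda}.$$

Multiply by $w_i$, sum over $i$, and use Proposition 3(ii). This yields

$$1+s=\frac{\Lambda}{2\Lambda_2}. \tag{13}$$

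Therefore, with $B_j=j\Lambda_j/(2\Lambda_2)$,

$$w_i=\varepsilon_i-\sum_{j\ge3}B_j\kappa_{ij}w_i^{j-1},\qquad H=-\ln(2\Lambda_2). \tag{14}$$

*Step 2: weights.* Give $\kappa_{ij}$ and $t_j$ weight $2-j$, and give $\varepsilon_i$ weight $0$. By Proposition 3(i), all terms of $\Lambda$ have weight at most $0$, and so do all terms of $B_j\kappa_{ij}$. Iteration of (14) shows that the same holds for $w_i$ and $H$.

The same iteration shows that asset $i$ contributes to each $t_j$ a sum of terms of the form

$$\text{const}\cdot(\text{a monomial in the }B\text{'s})\cdot\varepsilon_i^2\prod_l\big(\kappa_{ij_l}\varepsilon_i^{j_l-2}\big).$$

Thus the cumulants of asset $i$ in any monomial of $H_\lambda$ satisfy $\sum_l(j_l-2)\le\lambda_i$. The weight of this monomial in $b$ is consequently at most $N$, and it can equal $N$ only if equality holds for every $i$. Setting $\kappa_{ij}=\kappa_j$ gives (11) with

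$$\Gamma_{\lambda\mu}=T_{\lambda\mu}\kappa_\lambda+(\text{a combination of }\kappa_{\lambda'}\text{ over proper refinements }\lambda'\text{ of }\lambda),$$

where $T_{\lambda\mu}$ is rational. It remains to prove that $\det T\ne0$.

*Step 3: reduction to one variable.* Put $j_i=\lambda_i+2$ and $y_i=\kappa_{ij_i}\varepsilon_i^{j_i}$. Row $\lambda$ of $T$ is the part of weight $N$ of the coefficient of $y_1\cdots y_k$ in $H$. To compute it, set all other cumulants of order at least $3$ to zero and work modulo the squares $\kappa_{ij_i}^2$. Then (14) gives

$$s=|\varepsilon|^2-\sum_iB_{j_i}y_i,\qquad t_2=|\varepsilon|^2-2\sum_iB_{j_i}y_i,\qquad t_j=\sum_{i:\,j_i=j}y_i\quad(j\ge3).$$

These equations determine $s$, $t$ and $H$ as series in the independent quantities $|\varepsilon|^2,y_1,\dots,y_k$. The required coefficient is unchanged if the first of them is set to zero. Then $t_2=2s$, and by (13), $H$ is the critical value in $s$ of $\ln(1+s)-\ln\Lambda(2s,t_3,\dots)$.

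Substitute $1+2s=e^{-2x}$ and put $\eta_i=b_{\lambda_i}y_i/j_i!$. By Proposition 3(ii) and (iii), $-H$ is the critical value in $x$ of

$$\ln\Big(1+\sum_i\eta_ie^{j_ix}+\mathcal E\Big)-\ln\cosh x, \tag{15}$$

where every term of $\mathcal E$ has degree at least two in $y$ and at most one in $b$. The coefficient of $y_1\cdots y_k$ therefore has degree at most $k$ in $b$. Its part of degree $k$ is a multiple of $b_\lambda$ and is obtained by dropping $\mathcal E$. Hence $T$ is triangular when partitions are ordered by their number of parts.

*Step 4: the diagonal.* Drop $\mathcal E$ and put $\tau=\tanh x$. The critical point equation for (15) becomes

$$\tau=\sum_i\eta_i\chi_{j_i}(\tau),\qquad \chi_j(\tau)=(j-\tau)e^{j\operatorname{artanh}\tau}=(1+\tau)\Big(1+\frac{j-1}{1-\tau}\Big)e^{(j-2)\operatorname{artanh}\tau}.$$

All Taylor coefficients of $\chi_j$ are positive. By induction on the degree, every nonconstant monomial in $\eta$ has a positive coefficient in $\tau$.

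Differentiating (15) at its critical point gives $-\sum_ij_i\eta_i\,\partial H/\partial\eta_i=\tau$. So the coefficient of $\eta_1\cdots\eta_k$ in $H$ is negative, and $T_{\lambda\lambda}<0$. Thus (12) holds with $c_N=\det T\ne0$. □

### 6.2 Solution of Problem II

**Theorem 2** *Consider a large market such that*

$$\Delta_N(\kappa_3,\dots,\kappa_{N+2})\ne0\quad\text{for all }N\ge1. \tag{16}$$

*Then indistinguishable populations coincide. That is, the market portfolio determines the measure $\nu$ among all finite measures carried by some $\mathcal F_C$.*

**Proof** Let $\nu$ and $\nu'$ be indistinguishable, and choose $C$ so that $\mathcal F_C$ carries both. By Propositions 1 and 6, the constant $1$ and all $H_\lambda$ have zero integral with respect to $\nu-\nu'$. By (11), (16) and induction on $N$, so does every monomial $b_\mu$.

The functions $b_1,b_2,\dots$ are continuous on the compact set $\mathcal F_C$ and separate its points. The Stone–Weierstrass theorem gives $\nu=\nu'$. □

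The proof recovers the joint moments of the $b_k$ by solving one finite linear system for each $N$.

**Example 1** *The first three coefficients are*

$$H_{(1)}=-\frac{\kappa_3b_1}{6},\qquad H_{(2)}=\frac{\kappa_3^2b_1^2}{8}-\frac{\kappa_4b_2}{24}-\frac14,\qquad H_{(1,1)}=\frac{\kappa_3^2}{18}(2b_2-4b_1^2+1).$$

*Thus $\Delta_1=-\kappa_3/6$ and $\Delta_2=\kappa_3^2(2\kappa_4-3\kappa_3^2)/216$. If $\Delta_2\ne0$, the integrals of these coefficients give the mean and variance of $b_1$ across investors. Symmetric laws and gamma laws fail (16).*

To verify (16), note that $\sum(j-2)$, taken over the factors $\kappa_j$, is the same for all monomials of $\Delta_N$. Therefore, if $\xi_1$ is obtained by standardizing an r.v. with cumulants $k_j$, each $\kappa_j$ in (16) may be replaced by $k_j/k_2$.

**Example 2** *Condition (16) holds for standardized lognormal shocks with volatility $v>0$ whenever $e^{v^2}$ is transcendental. This covers all but countably many $v$, including every rational $v$.*

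**Detail.** Put $\omega=e^{v^2}$. The $j$th moment of $e^{vZ-v^2/2}$ is $\omega^{j(j-1)/2}$, so $k_j$ is a monic integer polynomial in $\omega$ of degree $j(j-1)/2$. Hence $k_{a+2}/k_2\sim\omega^{a(a+3)/2}$ as $\omega\to\infty$. Each replacement in Proposition 7 lowers the exponent by $ac>0$, so the displayed term in (12) dominates. Thus $\Delta_N(k_3/k_2,\dots)$ is a nonzero rational function of $\omega$ with rational coefficients, and its zeros are algebraic. For rational $v$, the number $\omega$ is transcendental by Lindemann's theorem. □

**Example 3** *Among the laws on a compact interval, with the weak topology, those whose standardizations satisfy (16) form a dense $G_\delta$ set.*

**Detail.** After multiplication by a sufficiently high power of $k_2$, the condition for a given $N$ says that a nonzero polynomial in the first $N+2$ moments does not vanish. This is an open condition. Some law satisfies it, because the set of moment vectors has nonempty interior. On the segment of mixtures between that law and any other, the polynomial has finitely many zeros. So the condition is also dense, and Baire's theorem applies. □

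## 7 Two Risky Assets and Finitely Many Observations

Uniqueness does not always require a large market. Let $p_0(x)=\frac2\pi(1+|x|^2)^{-3}$, a Student density on $\mathbb R^2$. It is rotation invariant, so under it all investors hold the same fund.

**Theorem 3** *Let $n=2$.*

*(i) Suppose that $\xi_1$ is standard normal, and that $\xi_2$ is independent of it, has all moments, and has $\kappa_j\ne0$ for all $j\ge2$, as do centered Poisson and gamma r.v.'s. Then indistinguishable investors have the same spectrum.*

*(ii) For every $\eta\in(0,1)$, there is a centered density $p$ with $|p/p_0-1|\le\eta$ such that, if $(\xi_1,\xi_2)$ has density $p$, indistinguishable populations coincide.*

**Proof** (i) As in Theorem 1, $\mathcal D_f$ and $\mathcal D_{f'}$ agree on $\xi_1+w\xi_2$ for $w\ge0$. By Propositions 2 and 3, the coefficient of $w^j$ is $\kappa_jb_{j-2}/j!$ plus a combination of $b_a$ with $a<j-2$. Induction gives $f=f'$.

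(ii) *Construction.* Let $F_0$ be the marginal distribution function of $p_0$, so that $F_0'(x)=\frac34(1+x^2)^{-5/2}$. Let $\mathcal S_0$ be the space of real Schwartz functions on $\mathbb R$ whose Fourier transforms have compact support not containing $0$. Choose a countable subset that contains $0$ and is dense in the Schwartz topology. List it as $\Psi_1,\Psi_2,\dots$, repeating each element infinitely often.

Choose disjoint arcs in the open positive quarter of the unit circle. Let $\zeta_l$ be a smooth function supported in the $l$th arc and equal to $1$ near a point $e_l$. Define $p_l$ by

$$\widehat{p_l}(re)=\zeta_l(e)\,\widehat{\Psi_l'}(r)$$

for $e$ in that arc and $r\in\mathbb R$, and by $\widehat{p_l}=0$ elsewhere. Then $p_l$ is a real Schwartz function with all moments zero. Choose positive $\delta_l\to0$ with $\delta_l|p_l|\le\eta2^{-l}p_0$, and put $p=p_0+\sum_{l\ge1}\delta_lp_l$.

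For every unit vector $e$ near $e_l$, the r.v. $e\cdot\xi$ has distribution function $F_0+\delta_l\Psi_l$. Denote its deviation by $d_l(f)$, and let $d_0(f)$ be the deviation of $F_0$. Near $e_l$ we have $\mathcal D_f(w\cdot\xi)=|w|\,d_l(f)$. By convexity, $e_l$ is optimal at $m=e_l$, so $h_f(e_l)=1/d_l(f)$. Since some $\Psi_l$ is zero, Proposition 1 gives

$$\int\ln\frac{d_l(f)}{d_0(f)}\,d(\nu-\nu')=0\qquad\text{for all }l \tag{17}$$

whenever $\nu$ and $\nu'$ are indistinguishable.

*Expansion.* For $u\in\mathcal L^2(F_0)$, put

$$\ell_u(f)=\frac1{d_0(f)}\int f\big(\Phi^{-1}(F_0(x))\big)\,u(x)\,dF_0(x).$$

These functions are continuous on $\mathcal F_C$, separate its points, and satisfy $\sup|\ell_u|\le K\|u\|_2$. They are constant when $u$ is affine.

Fix $\Psi$ in the list. It decays faster than any power, whereas the tails of $F_0$ decay, and the derivatives of $F_0^{-1}$ grow, only polynomially. Hence, for small $\delta$, the function $F_0^{-1}(F_0(y)+\delta\Psi(y))-y$ is smooth with bounded derivatives of all orders in $(\delta,y)$, and it vanishes at $\delta=0$. Inverting gives a uniform asymptotic expansion

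$$(F_0+\delta\Psi)^{-1}(F_0(x))\sim x+\sum_{k\ge1}\delta^ku_k(x),$$

with bounded $u_k$ and $u_1=-\Psi/F_0'$. Since $\Psi$ occurs with arbitrarily small $\delta_l$, equation (17) shows that $\nu-\nu'$ annihilates every coefficient of $\ln(1+\sum_k\delta^k\ell_{u_k})$. The $k$th coefficient is $\pm\ell_{u_1}^k/k$ plus a combination of products of fewer than $k$ functions $\ell_u$.

*Induction.* The functions $\Psi/F_0'$, $\Psi\in\mathcal S_0$, together with the affine functions, span a dense subspace of $\mathcal L^2(F_0)$. Indeed, a function orthogonal to the former has Fourier transform supported at $0$, so it is a polynomial. Its degree is at most one because $F_0$ has no fourth moment.

Suppose that $\nu-\nu'$ annihilates all products of fewer than $k$ functions $\ell_u$. For $k=1$, this is equality of masses. By the expansion, it then annihilates $\ell_u^k$ whenever $u$ is $-\Psi_l/F_0'$ plus an affine function. By density, the same holds for every $u$, and by polarization for all products of $k$ factors. The Stone–Weierstrass theorem gives $\nu=\nu'$. □

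Finally, finitely many observations suffice for approximate recovery.

**Proposition 8** *In the setting of Theorem 2 or Theorem 3(ii), consider a sequence of market portfolios of $\nu$ whose premia are dense in $(0,\infty)^n$ for each relevant $n$. If $\nu_L$ is any population on a fixed $\mathcal F_C$ that reproduces the first $L$ observations, then $\nu_L\to\nu$ weakly.*

**Proof** All $\nu_L$ have the mass of $\nu$, so every subsequence has a weak limit point $\nu'$. The function $f\mapsto\ln h_f(m)$ is continuous, and the constants in (6) do not depend on $L$. Hence $V_{\nu'}$ satisfies (6) at every observation. This suffices for the conclusion of Proposition 1, which is the only consequence of indistinguishability used in Theorems 2 and 3(ii). Thus $\nu'=\nu$. □

## 8 Conclusions

Variation in risk premia can remove the non-uniqueness of the inverse portfolio problem for finite mixed CVaR-deviations. In a large i.i.d. market with bounded shocks, possibly with an added normal term, symmetry and normality are the only obstructions to recovering an investor's measure (Theorem 1). Under condition (16), individual portfolios need not be observed at all: the market portfolio determines the distribution of deviation measures in any uniformly bounded population (Theorem 2). The same conclusion holds in certain two-asset markets arbitrarily close to a Student market (Theorem 3).

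These results assume exact observations and a known distribution of shocks, and Proposition 8 gives no rate of convergence. Condition (16) is shown only to be sufficient. Whether the market portfolio determines the population for asymmetric laws that fail it, such as gamma laws, remains open.
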